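\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}{Example}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\numberwithin{equation}{section}

\title{\bf Convergence of Derivative-Free Random Search to Local Minimizers of Nonsmooth Constrained Problems}
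\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} We study the simplest randomized derivative-free method: add a Gaussian perturbation of size $\delta_k$ to the current point, and keep the result if the objective decreases. The objective is any lower semicontinuous subanalytic function. It may be nonconvex, nonsmooth or discontinuous, and it may encode constraints by the value $+\infty$. For nonincreasing radii with $\sum\delta_k/k<\infty$, we prove that almost surely the iterates either tend to infinity or have finite length. This condition on the radii is also necessary, already for a convex quadratic on a square. For an explicit schedule that does not depend on the problem, the limit is a local minimizer, isolated or not, provided that the strict sublevel sets have no lower-dimensional parts. We find the exact exponent in the convergence rate of the values and show that every local minimizer is stable with high probability. The proofs use neither sufficient decrease nor subgradients. They rest on a volume inequality for sublevel sets, which takes the place of the Kurdyka--\L ojasiewicz inequality. In contrast, deterministic coordinate search fails to converge from almost every starting point on a polynomial with \L ojasiewicz exponent $1/2$.\\[1ex]
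{\bf Key words:} derivative-free optimization, random search, nonisolated local minimizers, subanalytic functions, finite length}

\section{Introduction}

We consider {\em derivative-free methods} for the problem
\begin{align}\label{prob}
\text{minimize}\quad f(x)\quad\text{subject to }\;x\in\R^n,
\end{align}
where $f:\R^n\to\R\cup\{+\infty\}$ is lower semicontinuous and equals $+\infty$ at infeasible points. The only available operation is to compare the values of $f$ at two points. Our question is whether a local search of this kind can produce a {\em convergent} sequence whose limit is a {\em local minimizer}, when the minimizers need not be isolated.

The question comes from Khanh, Mordukhovich and Tran \cite{kmt}. For smooth functions with locally Lipschitz gradients, they designed finite difference methods whose bounded iterates converge to a stationary point under the {\em Kurdyka--\L ojasiewicz} (KL) property. The limit is a local minimizer if the method starts near one. They pointed out that convergence to nonisolated solutions had been left untreated for the classical derivative-free methods. They also named, as a further goal, local and global convergence of derivative-free iterates to local minimizers of {\em nonsmooth constrained} problems.

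The classical theory concerns subsequences or function values. Direct search \cite{hj,torczon,mads,vc} has stationary accumulation points under suitable assumptions, but it can have infinitely many accumulation points \cite{audet}. The work closest to our goal is that of Audet, Bouchet and Bourdin \cite{abb}. They add a covering step, which samples a ball of fixed radius densely, and prove that the limits of refining subsequences are local minimizers for a wide class of discontinuous functions. Convergence of the whole sequence is not obtained there.

For {\em random search}, studied by Matyas \cite{matyas}, the theorems of Solis and Wets \cite{sw} give convergence to a region of near-optimal values. The analysis of blind random search in \cite{zs} assumes a unique, separated minimizer. For the stochastic three points method \cite{stp,es} and the $(1+1)$ evolution strategy \cite{glas,esnew}, the main guarantees concern gradients, values or critical accumulation points; see also \cite{gissler} for local linear convergence obtained from quadratic models. Randomness alone does not exclude bad limits. Stochastic subgradient iterates can converge to a nonminimizer of a semialgebraic function \cite{li}.

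The usual proofs of convergence to nonisolated points \cite{ama,abs,kmt} compare the length of each step with the decrease that it produces. No such comparison holds here. To escape from every nonminimizer, a random search must keep its radius large enough to find arbitrarily thin cusps of descent. Most trials then fail, while the accepted steps are long and decrease $f$ very little. Such steps could carry the iterates along the solution set forever.

We determine exactly which radii prevent this. Let $f$ be subanalytic, and let $\{x^k\}$ be generated by Gaussian random search with nonincreasing radii $\delta_k$, accepting any decrease. The main results are these.
\begin{itemize}
\item If $\sum\delta_k/k<\infty$, then almost surely either $\|x^k\|\to\infty$ or $\{x^k\}$ has {\em finite length} (Theorem~\ref{thm:length}). For every schedule with $\sum\delta_k/k=\infty$, this is false (Example~\ref{ex:sharp}).
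\item Let $\delta_k=\delta_1\exp(-(\log k)^b)$ with $1/2<b<1$, and let each strict sublevel set lie in the closure of its interior. Then the limit is almost surely a {\em local minimizer}, from every feasible starting point. Unless the sequence is eventually constant, the error in the values is $k^{-1/\lambda+o(1)}$, where $\lambda$ is the integrability exponent of $f$ at the limit (Theorem~\ref{thm:min}).
\item If the method starts with small radii near a local minimizer, then with high probability it stays there (Theorem~\ref{thm:local}). Thus the preceding result does not come from an eventual global search.
\end{itemize}

Two estimates drive the proofs. The first is geometric: lowering the level of a sublevel set preserves a fixed fraction of its volume in any ball, once the ball is enlarged by the change in a desingularizing function. The second holds for all Borel functions: on average, an unusually long accepted step lands where the sublevel set is much thicker. Volumes of sublevel sets were used earlier to measure the progress of random search by Zabinsky and Smith \cite{pas} and by Glasmachers \cite{glas}. Computing such volumes by resolution of singularities is classical \cite{agv,watanabe}. Here they are used to bound the length of the trajectory.

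Section~\ref{sec:2} collects the assumptions and tools, and Section~\ref{sec:3} proves the volume estimates. Section~\ref{sec:4} states the method and proves finite length. Global and local convergence to local minimizers are treated in Sections~\ref{sec:5} and \ref{sec:6}. Section~\ref{sec:7} gives counterexamples, including one for coordinate search. Section~\ref{sec:8} lists what remains open.

\section{Preliminaries}\label{sec:2}

We write $\B(x,r)$ for the open Euclidean ball, $r\B:=\B(0,r)$, and $|S|$ for the Lebesgue measure of a set $S$. The letter $C$ denotes constants that may change from line to line. A sequence has {\em finite length} if $\sum\|x^{k+1}-x^k\|<\infty$, in which case it converges. We use two assumptions.
\begin{itemize}
\item[\bf(A1)] The function $f$ is proper and lower semicontinuous, and its graph $\{(x,f(x)):x\in\dom f\}$ is a subanalytic subset of $\R^{n+1}$.
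\item[\bf(A2)] We have $\{f<c\}\subset\cl\inte\{f<c\}$ for every $c\in\R$.
\end{itemize}

\begin{Remark}
Both assumptions hold if $f$ equals a continuous subanalytic function on a subanalytic set $\Omega=\cl\inte\Omega\ne\emptyset$ and equals $+\infty$ elsewhere. Analytic functions and semialgebraic functions are subanalytic. The assumptions are preserved by finite minima, so jumps are allowed. Condition (A2) says that the strict sublevel sets are ample in the terminology of \cite{abb}. It excludes descent that is possible only inside a null set, which sampling from a density cannot detect.
\end{Remark}

Bounded subanalytic sets are definable in the polynomially bounded o-minimal structure $\R_{\rm an}$; see \cite{bm,dm}. We use the following standard consequences. Such a set is null if its interior is empty. For such a set $S\neq\emptyset$, the set $\cl S\setminus S$ has smaller dimension than $S$. The fibers of a definable map have a uniformly bounded number of connected components. Under (A1), $f$ is bounded below on bounded sets, so the intersections of its sublevel sets with balls are definable.

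\begin{Lemma}\label{lem:cusp}
Let $G$ be a bounded open subanalytic set, and let $\bar x\in\cl G$. Then there is $N$ such that $|G\cap\B(\bar x,r)|\ge r^N$ for all small $r>0$.
\end{Lemma}
\begin{proof}
The largest radius of an open ball contained in $G\cap\B(\bar x,r)$ is a positive definable function of $r$. By polynomial boundedness, it exceeds a power of $r$ near $0$.
\end{proof}

Next we recall two theorems of Hironaka. For (i) see \cite[Theorem~0.1]{bm}, and for (ii) see \cite{hironaka} and \cite[Theorems~2.3 and 2.8]{watanabe}.

\begin{Proposition}\label{prop:hir}
{\bf(i)} A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension.

{\bf(ii)} Let $\varphi_1,\varphi_2$ be analytic near a point of $\R^n$ and not identically zero. Then there is a proper analytic map $\pi$ from an $n$-dimensional analytic manifold onto a neighborhood of that point with the following property. Every point of the manifold is the center of a chart in which each of $\varphi_1\circ\pi$, $\varphi_2\circ\pi$ and $\det D\pi$ is a monomial times a nonvanishing analytic function.
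\end{Proposition}

Given a filtration $\{\mathcal F_k\}$, we write $\E_k$ and $\PP_k$ for expectation and probability conditional on $\mathcal F_k$.

\begin{Lemma}\label{lem:prob}
{\bf(i)} Let $Z_k\ge0$ be uniformly bounded and $\mathcal F_{k+1}$-measurable. Then, almost surely, $\sum Z_k<\infty$ if and only if $\sum\E_kZ_k<\infty$.

{\bf(ii)} Let $A_k\in\mathcal F_{k+1}$. Then, almost surely, for all large $k$ and all $l<k$,
\[
\sum_{l\le j<k}\one_{A_j}\ge\frac12\sum_{l\le j<k}\PP_j(A_j)-3\log k.
\]
\end{Lemma}
\begin{proof}
Assertion (i) is L\'evy's extension of the Borel--Cantelli lemma; see \cite[Chapter~2]{hh}. For (ii), note that $\E_j\exp(\PP_j(A_j)/2-\one_{A_j})\le1$. By Markov's inequality, the estimate fails for a given pair $(l,k)$ with probability at most $k^{-3}$. These probabilities are summable over all pairs $l<k$.
\end{proof}

\section{Local Volume Estimates for Sublevel Sets}\label{sec:3}

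In this section we assume (A1), fix $R>0$ and $c\in\R$, and put $g:=f-c$. Constants may depend on $f$, $R$ and $c$. We first parametrize the region just above the level $c$. Let $I:=[-1,1]^n$.

\begin{Lemma}\label{lem:charts}
There are $\eta\in(0,1]$ and finitely many maps $\Phi_j:I\to\R^n$, analytic near $I$, whose images cover $R\B\cap\{0<g<\eta\}$ up to a null set and which have the following properties. For some $\varepsilon_j>0$ and multi-indices $\alpha_j\ne0$ and $\beta_j$,
\begin{align}
&g(\Phi_j(z))=\tau_j(z):=\varepsilon_j|z^{\alpha_j}|\quad\text{for almost every }z\in I,\label{chart1}\\
&C^{-1}\mu_j(S)\le|\Phi_j(S)|\le C\mu_j(S)\quad\text{for measurable }S\subset I,\text{ where }\mu_j(S):=\int_S|z^{\beta_j}|\,dz.\label{chart2}
\end{align}
\end{Lemma}
\begin{proof}
The set $\Gamma:=\{(x,g(x)):\norm x<R,\ 0<g(x)<1\}$ is bounded and subanalytic, of dimension at most $n$. If its dimension is less than $n$, take the empty family.

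Otherwise, Proposition~\ref{prop:hir}(i) gives a compact analytic manifold $\mathcal M$ and an analytic surjection $(\Phi,\tau):\mathcal M\to\cl\Gamma$. Discard the components on which $\Phi$ has rank less than $n$ everywhere; their image under $\Phi$ is null. On the remaining components, $\Phi$ is a local diffeomorphism outside a null set, so preimages of null sets are null. The projection of $\cl\Gamma\setminus\Gamma$ to $\R^n$ is null. Hence $g\circ\Phi=\tau>0$ almost everywhere on these components.

Near each point of the compact set $\{\tau=0\}$, apply Proposition~\ref{prop:hir}(ii) in local coordinates to $\tau$ and $\det D\Phi$. In a chart centered at a zero of $\tau\circ\pi$, both $\tau\circ\pi$ and $\det D(\Phi\circ\pi)$ are monomials times nonvanishing functions, and the first monomial is nonconstant. Absorb the absolute value of its nonvanishing factor into a coordinate with positive exponent. Then restrict to a small cube and rescale it to $I$. Since $\tau\ge0$, the resulting map $\Phi_j$ satisfies \eqref{chart1}, and $|\det D\Phi_j(z)|$ is comparable to $|z^{\beta_j}|$.

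By properness and compactness, the images of finitely many such cubes cover a neighborhood of $\{\tau=0\}$. This neighborhood contains $\{\tau<\eta\}$ for some $\eta\in(0,1]$, which gives the covering property. Finally, regular points of $\Phi_j$ are isolated in their fibers, so each fiber contains a bounded number of them. The area formula now yields \eqref{chart2}.
\end{proof}

Part (ii) of the next theorem is our substitute for the KL inequality. Its constant is the same for all balls, however thin the sublevel set is inside them.

\begin{Theorem}\label{thm:vol}
There are $\eta,\theta\in(0,1]$ and $L,N\ge1$ such that the following hold, where $t$ ranges over $(0,\eta)$.

{\bf(i)} We have $|R\B\cap\{g=t\}|=0$ and $|R\B\cap\{0<g<t\}|\le Lt^{n\theta}$.

{\bf(ii)} If $\B(x,r)\subset R\B$ and $t/2\le s\le t$, then
\begin{align}\label{doubling}
\big|\B(x,r)\cap\{g<t\}\big|\le L\,\big|\B\big(x,r+L(t^\theta-s^\theta)\big)\cap\{g<s\}\big|.
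\end{align}

{\bf(iii)} For almost every $x\in R\B\cap\{0<g<\eta\}$ and all $r\in(0,1]$,
\[
\big|\B(x,Lr)\cap\{g\le(1-r/4)g(x)\}\big|\ge L^{-1}\big(rg(x)\big)^N.
\]

{\bf(iv)} Let $\bar x\in R\B$ be such that $|\B(\bar x,r)\cap\{0<g<t\}|>0$ for all $r,t>0$. Let $\lambda$ be the supremum of those $s\ge0$ for which $g^{-s}\one_{\{0<g<\eta\}}$ is integrable near $\bar x$. Then $\lambda$ is a positive rational number, and
\[
\big|\B(\bar x,r)\cap\{0<g<t\}\big|\ge L^{-1}r^Nt^\lambda\quad\text{whenever }\;Lt^\theta\le r\le1.
\]
\end{Theorem}
\begin{proof}
Take $\eta$ and the maps $\Phi_j$ from Lemma~\ref{lem:charts}. If the family is empty, all assertions are trivial. Otherwise, let $d$ be the largest degree of the monomials $z^{\alpha_j}$, and put $\theta:=1/(nd)$. The maps $\Phi_j$ are Lipschitz, so the exceptional null sets in \eqref{chart1} have null images and can be ignored. Observe that
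\begin{align}\label{smallcoord}
\tau_j(z)<t\quad\Longrightarrow\quad|z_i|\le Ct^{1/d}\;\text{ for some }i\text{ with }\alpha_{ji}>0.
\end{align}

(i) The level sets of $\tau_j$ are null, and \eqref{smallcoord} gives $\mu_j(\{\tau_j<t\})\le Ct^{1/d}$. Apply \eqref{chart2}.

(ii) For $\alpha_{ji}>0$, let $S_{ji}$ be the set of $z\in I$ such that $\Phi_j(z)\in\B(x,r)$, $\tau_j(z)<t$, and $z_i$ satisfies the bound in \eqref{smallcoord}. Then
\[
|\B(x,r)\cap\{0<g<t\}|\le C\sum_{j,i}\mu_j(S_{ji}).
\]
Let $P_i:I\to I$ multiply the $i$th coordinate by $s/t\in[1/2,1]$. For $z\in S_{ji}$, we have $\tau_j(P_iz)<s$. Moreover, by concavity of $t\mapsto t^\theta$,
\[
\norm{\Phi_j(P_iz)-\Phi_j(z)}\le Ct^\theta(1-s/t)\le C\theta^{-1}(t^\theta-s^\theta).
\]
Thus, for large $L$, the set $\Phi_j(P_iS_{ji})$ lies in the set on the right of \eqref{doubling}, up to a null set. Also,
\[
\mu_j(S_{ji})\le2^{\beta_{ji}+1}\mu_j(P_iS_{ji})\le C|\Phi_j(P_iS_{ji})|.
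\]
Sum over $j$ and $i$. The remaining part $\B(x,r)\cap\{g\le0\}$ is contained in the set on the right, so \eqref{doubling} follows.

(iii) For almost every such $x$, there are $j$ and $z$ with $x=\Phi_j(z)$ and $g(x)=\tau_j(z)$. If $\alpha_{ji}>0$, then $|z_i|\ge g(x)/\varepsilon_j$. Form a box in $I$ as follows. If $\alpha_{ji}>0$, its $i$th side is $z_i\cdot[1-r/2,1-r/4]$. If $\alpha_{ji}=0$, its $i$th side is an interval of length $r/4$ containing $z_i$. On this box $\tau_j\le(1-r/4)g(x)$, and its image lies in $\B(x,Cr)$. Every side has length at least $rg(x)/C$. The integral of $|w|^\beta$ over an interval of length $a$ is at least $a^{\beta+1}/C$. Hence \eqref{chart2} gives the claim, with $N$ equal to $n$ plus the largest degree of the monomials $z^{\beta_j}$.

(iv) Call a pair $(j,i)$ with $\alpha_{ji}>0$ {\em active} if $\Phi_j^{-1}(\bar x)$ meets $\{z_i=0\}$. The hypothesis and the compactness of $I$ show that an active pair exists. Let $\lambda_0$ be the minimum of $(\beta_{ji}+1)/\alpha_{ji}$ over the active pairs. For small $r$ and each inactive pair, $|z_i|$ is bounded away from $0$ on $\Phi_j^{-1}(\B(\bar x,r))$. Thus $\tau_j^{-s}$ is $\mu_j$-integrable on this set for $0\le s<\lambda_0$, and so $\lambda\ge\lambda_0$.

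Now take a pair attaining $\lambda_0$ and a point $z\in\Phi_j^{-1}(\bar x)$ with $z_i=0$. Consider a box in $I$ whose $i$th side is $(0,(t/C)^{1/\alpha_{ji}})$ and whose other sides have length $r/C$ and contain the corresponding coordinates of $z$. For large $C$ and $L$, and for $Lt^\theta\le r\le1$, its image lies in $\B(\bar x,r)\cap\{0<g<t\}$ up to a null set. This gives the stated lower bound with $\lambda_0$ in place of $\lambda$. Letting $t\downarrow0$ in that bound shows that integrability fails for $s>\lambda_0$. Hence $\lambda=\lambda_0$.
\end{proof}

\section{General Random Search for Subanalytic Functions}\label{sec:4}

We now state the {\em Random Search} (RS) method and prove that its trajectories have finite length.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\begin{Algorithm}[RS]\label{alg}\ \\
{\bf Step 0} (initialization). Take $x^1\in\dom f$, radii $1\ge\delta_1\ge\delta_2\ge\dots>0$, a sample size $m\in\N$, and a constant $\kappa\ge1$. Let $k:=1$.\\[0.5ex]
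{\bf Step 1} (sampling). Draw vectors $u^{k,1},\dots,u^{k,m}$, not necessarily independent. Given the past, each of them is Gaussian, with mean of norm at most $\kappa$ and covariance eigenvalues in $[\kappa^{-1},\kappa]$. Form the trial points $y^{k,i}:=x^k+\delta_ku^{k,i}$.\\[0.5ex]
{\bf Step 2} (update). If $\min_if(y^{k,i})<f(x^k)$, let $x^{k+1}$ be the first trial point attaining this minimum. If not, let $x^{k+1}:=x^k$. Repeat from Step~1 with $k+1$ in place of $k$.
\end{Algorithm}
\end{minipage}}
\medskip

From now on, $\mathcal F_k$ denotes the information available before the $k$th sample is drawn.

\begin{Remark}
{\bf(i)} We call the case of one standard Gaussian trial the {\em basic method}. Taking $m=2$ and $u^{k,2}=-u^{k,1}$ gives the stochastic three points method \cite{stp} with Gaussian directions. The means and covariances may depend on the past in any measurable way. For instance, the mean may be a normalized finite difference or quasi-Newton direction, and no accuracy is required of it.

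{\bf(ii)} The conditional density $h$ of each $u^{k,i}$ satisfies, with $C=C(n,\kappa)$,
\begin{align}\label{gauss}
C^{-1}e^{-C\norm u^2}\le h(u)\le Ce^{-\norm u^2/C},\qquad\Big|\log\frac{h(v)}{h(u)}\Big|\le C(1+\norm u)\;\text{ if }\norm{v-u}\le1.
\end{align}
In particular, for each fixed $a>0$, the probability that a trial point falls in a Borel set $S\subset\B(x^k,a\delta_k)$ is comparable to $\delta_k^{-n}|S|$.
\end{Remark}

To measure how thin the sublevel set is at $x\in\dom f$, define
\[
v_r(x):=\frac{|\B(x,r)\cap\{f\le f(x)\}|}{|\B(x,r)|},\qquad W_\delta(x):=\frac1\delta\int_0^\delta v_r(x)^{-1/2}\,dr\in[1,\infty].
\]
The next two lemmas hold for every Borel function $f$, with constants depending only on $n$, $m$ and $\kappa$. They concern one iteration from a point $x\in\dom f$ with radius $\delta$. We denote the resulting point by $x^+$ and put
\[
\ell:=\norm{x^+-x}/\delta,\qquad A:=\{f(x^+)<f(x)\},\qquad p:=\PP(A).
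\]

\begin{Lemma}\label{lem:W}
We have $\E\big[e^{2\ell}W_\delta(x^+)\one_A\big]\le C\sqrt p$.
\end{Lemma}
\begin{proof}
By translation and scaling, assume that $x=0$ and $\delta=1$. Put $S:=\{f<f(0)\}$. On $A$, the point $x^+$ is a trial point lying in $S$. It therefore suffices to prove, for each trial density $h$ and each $r\in(0,1]$, that
\begin{align}\label{Wgoal}
\int_Se^{2\norm u}v_r(u)^{-1/2}h(u)\,du\le C\sqrt p.
\end{align}

Partition $\R^n$ into half-open cubes $Q$ of diameter $r$, and let $w_Q:=|Q\cap S|/|Q|$. If $w_Q>0$, let $G_Q$ be the distribution function of $f$ under the uniform law on $Q\cap S$. For $u\in Q\cap S$, we have $Q\subset\B(u,r)$, and hence $v_r(u)\ge C^{-1}w_QG_Q(f(u))$. Under that uniform law, the event $\{G_Q(f(u))\le a\}$ has probability at most $a$. So $G_Q(f(u))^{-1/2}$ has mean at most $2$, and
\[
\int_{Q\cap S}v_r(u)^{-1/2}\,du\le C|Q|\sqrt{w_Q}.
\]
Put $h_Q:=\inf_Qh$ and $E_Q:=\sup_{u\in Q}e^{2\norm u}h(u)$. By the Cauchy--Schwarz inequality, the left side of \eqref{Wgoal} is at most
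\[
C\sum_Q|Q|E_Q\sqrt{w_Q}\le C\Big(\sum_Q|Q|h_Qw_Q\Big)^{1/2}\Big(\sum_Q|Q|\frac{E_Q^2}{h_Q}\Big)^{1/2}.
\]
The first sum on the right is at most $\int_Sh\le p$. By \eqref{gauss}, the second is at most $\int e^{C(1+\norm u)}h(u)\,du\le C$.
\end{proof}

\begin{Lemma}\label{lem:H}
There is $\rho=\rho(n,m,\kappa)\ge2$ with the following property. Let $k\in\N$ and $H:=\log\min\{k,W_\delta\}$, and suppose that $|\B(x,\delta)\cap\{f=f(x)\}|=0$. Then
\begin{align}\label{Hineq}
\E\big[\ell+H(x^+)-H(x)\big]\le\frac Ck+C\delta^{-n}\big|\B(x,\rho\delta)\cap\{f<f(x)\}\big|.
\end{align}
\end{Lemma}
\begin{proof}
Denote the left side by $\Delta$. Its integrand vanishes outside $A$, and $H\ge0$. If $p\le k^{-2}$, then Lemma~\ref{lem:W} and the inequality $\log w\le w$ give $\Delta\le C/k$.

Let $p>k^{-2}$. The hypothesis and \eqref{gauss} give $v_r(x)\le Cp$ for $r\in[\delta/2,\delta]$. Hence
\[
e^{-H(x)}=\max\{1/k,\,1/W_\delta(x)\}\le C\sqrt p.
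\]
By Jensen's inequality and Lemma~\ref{lem:W}, there is a constant $C_1\ge1$ such that
\[
\E\big[2\ell+H(x^+)-H(x)\,\big|\,A\big]\le\log\Big(e^{-H(x)}\,\E\big[e^{2\ell}W_\delta(x^+)\,\big|\,A\big]\Big)\le C_1.
\]
Thus $\Delta\le p\,(C_1-\E[\ell\,|\,A])$. If $\E[\ell\,|\,A]\ge C_1$, we are done. Otherwise, put $\rho:=2C_1$. Markov's inequality gives
\[
p/2\le\PP(A\cap\{\ell<\rho\})\le C\delta^{-n}\big|\B(x,\rho\delta)\cap\{f<f(x)\}\big|.
\]
Together with $\Delta\le C_1p$, this proves \eqref{Hineq}.
\end{proof}

Assume now (A1). Given $R>0$ and $c\in\R$, let $\eta,\theta,L,N$ be the constants of Theorem~\ref{thm:vol} for the radius $R+\rho$ and the level $c$. Put
\[
g:=f-c,\qquad F:=\max\{g,0\}^\theta,\qquad D=D(R,c):=\{x:\norm x\le R,\ 0<g(x)<\eta\}.
\]
Let $\Psi_k(0):=0$, and let $\Psi_k(a):=1+a+\log(1+ka)$ for $a>0$. For a constant $K\ge1$, define
\begin{align}\label{U}
U(x,\delta,k):=1+\log\min\{k,W_\delta(x)\}+K\Psi_k\big(F(x)/\delta\big),\qquad U_k:=U(x^k,\delta_k,k).
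\end{align}

\begin{Proposition}\label{prop:drift}
Let $\omega_k:=\delta_k/\delta_{k+1}$. There is $K=K(f,R,c,m,\kappa)$ such that, on the event $\{x^k\in D\}$,
\begin{align}
\E_k\big[\|x^{k+1}-x^k\|+\delta_{k+1}U_{k+1}\big]&\le\delta_kU_k+3K\delta_k/k,\label{driftA}\\
\E_k\big[\|x^{k+1}-x^k\|/\delta_k+U_{k+1}\big]&\le U_k+3K/k+K(\omega_k-1)\big(2+F(x^k)/\delta_k\big).\label{driftB}
\end{align}
\end{Proposition}
\begin{proof}
Write $x:=x^k$, $\delta:=\delta_k$, $t:=g(x)$ and $a:=F(x)/\delta$. Put
\[
V:=\delta^{-n}\big|\B(x,\rho\delta)\cap\{g<t\}\big|,\qquad\Theta:=\E_k\big[\Psi_k(a)-\Psi_k(F(x^+)/\delta)\big].
\]
The integrand defining $\Theta$ is nonnegative. We first show that
\begin{align}\label{VTheta}
V\le C\Theta+C/k.
\end{align}

Suppose that $a\le1/k$. By Theorem~\ref{thm:vol}(i), the set $\{0<g<t\}$ contributes at most $La^n\le L/k$ to $V$. The set $\{g\le0\}$ contributes at most $C\,\PP_k(g(x^+)\le0)$. This is at most $C\Theta$, because $\Psi_k(a)-\Psi_k(0)\ge1$.

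Suppose that $a>1/k$. Define $s\in[t/2,t)$ by $s^\theta=\max\{(t/2)^\theta,\,t^\theta-\delta\}$. By \eqref{doubling} and \eqref{gauss},
\[
V\le L\delta^{-n}\big|\B(x,(\rho+L)\delta)\cap\{g<s\}\big|\le C\,\PP_k(g(x^+)<s).
\]
On the last event, $F(x^+)/\delta$ is at most $a-1$ or at most $2^{-\theta}a$. In the first case, $\Psi_k$ drops by at least $1$. In the second, it drops by at least
\[
\log\frac{1+ka}{1+2^{-\theta}ka}\ge\log\frac2{1+2^{-\theta}}>0.
\]
This proves \eqref{VTheta}.

Theorem~\ref{thm:vol}(i) verifies the hypothesis of Lemma~\ref{lem:H}. That lemma and \eqref{VTheta} show that, for large $K$,
\begin{align}\label{frozen}
\E_k\big[\ell+U(x^+,\delta_k,k)\big]\le U_k+K/k.
\end{align}

It remains to pass from $(\delta_k,k)$ to $(\delta_{k+1},k+1)$. Write $\omega:=\omega_k\ge1$. Since $W_{\delta_{k+1}}\le\omega W_{\delta_k}$, the second term of \eqref{U} increases by at most $\log\omega+1/k$. We also have $\Psi_{k+1}\le\Psi_k+1/k$ and, for $w\ge0$,
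\[
\Psi_k(\omega w)\le\omega\Psi_k(w),\qquad\Psi_k(\omega w)\le\Psi_k(w)+\log\omega+(\omega-1)w.
\]
Using $\log\omega\le\omega-1$ and $F(x^+)\le F(x)$, we obtain the two bounds
\[
U_{k+1}\le\omega\,U(x^+,\delta_k,k)+\frac{2K}k,\qquad U_{k+1}\le U(x^+,\delta_k,k)+\frac{2K}k+K(\omega-1)(2+a).
\]
Combined with \eqref{frozen}, they give \eqref{driftA} and \eqref{driftB}, respectively.
\end{proof}

\begin{Theorem}\label{thm:length}
Assume {\rm(A1)} and $\sum_{k=1}^\infty\delta_k/k<\infty$. Then, almost surely, the sequence generated by Algorithm~{\rm\ref{alg}} either satisfies $\|x^k\|\to\infty$ or has finite length.
\end{Theorem}
\begin{proof}
Fix $R\ge1$ and $c\in\R$. For $l\in\N$, put
\[
T_l:=\inf\{k\ge l:x^k\notin D\},\qquad\Lambda_l:=\sum_{l\le k<T_l}\|x^{k+1}-x^k\|.
\]
\setcounter{Claim}{0}
\begin{Claim}
There are finite random variables $\zeta_l$, tending to $0$ almost surely, such that $\E_l\Lambda_l\le\zeta_l$ on $\{x^l\in D\}$.
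\end{Claim}
\noindent Let $F_\infty:=\lim F(x^k)\in[0,F(x^1)]$, and note that $\delta_kU_k\ge KF(x^k)\ge KF_\infty$. Summing \eqref{driftA} up to the stopping time $T_l$ and using monotone convergence gives
\begin{align}\label{lengthbound}
\E_l\Lambda_l\le\delta_lU_l-K\,\E_lF_\infty+3K\sum_{k\ge l}\delta_k/k\quad\text{on }\{x^l\in D\}.
\end{align}
Since $F\le1$ on $D$, the right side is at most
\[
\zeta_l:=K\big(F(x^l)-\E_lF_\infty\big)+2K\delta_l\big(1+\log(1+l/\delta_l)\big)+3K\sum_{k\ge l}\delta_k/k.
\]
The first term tends to $0$ by martingale convergence, and the third is the tail of a convergent series. By monotonicity of the radii, $\delta_l\log l\le C\sum_{\sqrt l\le k\le l}\delta_k/k\to0$. So the second term tends to $0$ as well.

\begin{Claim}
There is a countable family of pairs $(R,c)$ with the following property. Almost every run that neither tends to infinity nor is eventually constant stays, from some index on, in $D(R,c)$ for one of these pairs.
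\end{Claim}
\noindent For each $R\in\N$, the intervals $[c,c+\eta(R,c))$ cover $\R$. Countably many of them suffice, because the lower limit topology is Lindel\"of. This defines the family.

Consider a run as in the claim. For some $R\in\N$, we have $\|x^k\|\le R-1$ infinitely often. Hence $f^*:=\lim f(x^k)$ is finite. Also $f(x^k)>f^*$ for all $k$, since the run is not eventually constant. So for some pair in the family, the run belongs to the event
\[
E:=\big\{\|x^k\|\le R-1\text{ infinitely often},\ \ f(x^k)>c\text{ for all }k,\ \ f^*<c+\eta\big\}.
\]
It suffices to show that $E':=E\cap\{\|x^k\|>R\text{ infinitely often}\}$ is null. If $x^l\in D$ and $\|x^l\|\le R-1$, then $E'$ forces $\Lambda_l\ge1$, and so $\PP_l(E')\le\zeta_l$. On $E'$ there are infinitely many such indices $l$. But $\PP_l(E')\to1$ almost surely on $E'$ by L\'evy's zero-one law, whereas $\zeta_l\to0$. Thus $\PP(E')=0$.

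\smallskip
By Claim~1, almost surely $\Lambda_l<\infty$ for every $l$ and every pair in the family. Together with Claim~2, this proves the theorem.
\end{proof}

\section{Global Convergence to Local Minimizers}\label{sec:5}

The condition $\sum\delta_k/k<\infty$ allows radii that decay more slowly than every power of $k$. In this section we take
\begin{align}\label{slow}
\delta_k:=\delta_1\exp\big(-(\log k)^b\big)\quad\text{with }\;\delta_1\in(0,1],\ \ b\in(1/2,1).
\end{align}
These radii satisfy $\sum\delta_k/k<\infty$, $\delta_k=k^{-o(1)}$ and $\omega_k-1=\mathcal O(1/k)$. The rate of convergence involves the following invariant, known for analytic functions as the real log canonical threshold \cite{watanabe}.

\begin{Definition}
The {\em integrability exponent} $\lambda(\bar x)$ of $f$ at a local minimizer $\bar x$ is the supremum of those $s\ge0$ for which $(f-f(\bar x))^{-s}$ is integrable over the intersection of $\dom f$ with some neighborhood of $\bar x$.
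\end{Definition}

\begin{Theorem}\label{thm:min}
Assume {\rm(A1)} and {\rm(A2)}. Run Algorithm~{\rm\ref{alg}} with the radii \eqref{slow} from any $x^1\in\dom f$. Then, almost surely, either $\|x^k\|\to\infty$ or all of the following hold.

{\bf(i)} The sequence $\{x^k\}$ has finite length and converges to a local minimizer $\bar x\in\dom f$, and $f(x^k)\to f(\bar x)$.

{\bf(ii)} We have $\|x^k-\bar x\|=o\big(\delta_k(\log k)^{1+\varepsilon}\big)$ for every $\varepsilon>0$.

{\bf(iii)} Unless $\{x^k\}$ is eventually constant, $\lambda(\bar x)$ is a positive rational number and
\[
\lim_{k\to\infty}\frac{\log\big(f(x^k)-f(\bar x)\big)}{\log k}=-\frac1{\lambda(\bar x)}.
\]
In particular, {\rm(i)--(iii)} hold almost surely if $\{f\le f(x^1)\}$ is bounded.
\end{Theorem}
\begin{proof}
By Theorem~\ref{thm:length}, it is enough to consider runs of finite length. Let $\bar x$ be the limit. We apply Lemma~\ref{lem:prob} only to countably many sequences of events, none of which is defined in terms of $\bar x$. Their conditional probabilities are then estimated separately along each run.

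Suppose first that $x^k=\bar x$ for all large $k$. If $\bar x$ is not a local minimizer, then $\bar x\in\cl\inte\{f<f(\bar x)\}$ by (A2). Lemma~\ref{lem:cusp} and \eqref{gauss} give $\PP_k(x^{k+1}\ne x^k)\ge k^{-o(1)}$. By Lemma~\ref{lem:prob}(i), infinitely many steps are then accepted, a contradiction.

Now consider runs that are not eventually constant. By Claim~2 in the proof of Theorem~\ref{thm:length}, we may fix $(R,c)$ and restrict attention to runs that eventually stay in $D=D(R,c)$. The claims below hold for almost every such run. Write $t_k:=g(x^k)>0$.

\setcounter{Claim}{0}
\begin{Claim}
We have $t_k\le k^{-1/(2N)}$ for all large $k$. In particular, $f(x^k)\to c$ and $F(x^k)/\delta_k\to0$.
\end{Claim}
\noindent Almost surely, no trial point lies in the exceptional null set of Theorem~\ref{thm:vol}(iii). For large $j$, the iterate $x^j$ is a trial point. Hence that estimate with $r=\delta_j$, together with \eqref{gauss}, gives
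\[
\PP_j\big(t_{j+1}\le(1-\delta_j/4)t_j\big)\ge C^{-1}(\delta_jt_j)^N.
\]
Suppose that $k$ is large and $t_k>k^{-1/(2N)}$. By monotonicity, these probabilities are at least $C^{-1}\delta_k^Nk^{-1/2}$ for $k/2\le j<k$. By Lemma~\ref{lem:prob}(ii), at least $k^{1/3}$ of the events occur. Therefore $t_k\le\exp(-\delta_kk^{1/3}/4)$, which is a contradiction for large $k$.

\begin{Claim}
Fix $\gamma\in(1-b,1/2)$, and let $J:=\{k\ge3:\|x^k-\bar x\|\le\delta_k(\log k)^\gamma\}$. Then $\|x^k-\bar x\|=o(\delta_k(\log k)^{b+\gamma})$, and
\begin{align}\label{Jlarge}
\sum_{k\ge3,\ k\notin J}\frac1{k\log k}<\infty.
\end{align}
\end{Claim}
\noindent For $k\ge3$, put $w_k:=(\log k)^{-b-\gamma}$ and $M_k:=w_k/\delta_k$. Since $b+\gamma>1$, we have $\sum w_k/k<\infty$. On the event $\{x^k\in D,\ F(x^k)\le\delta_k\}$, inequality \eqref{driftB} gives
\[
\E_k\big[M_k\|x^{k+1}-x^k\|+w_{k+1}U_{k+1}\big]\le w_kU_k+Cw_k/k.
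\]
Start at any index $l\ge3$, and stop when this event first fails. Since $U_l$ is bounded on $\{x^l\in D\}$, the stopped sum of the terms $M_k\|x^{k+1}-x^k\|$ has finite expectation. By Claim~1, our run is never stopped if $l$ is large. Hence
\begin{align}\label{weighted}
\sum_kM_k\|x^{k+1}-x^k\|<\infty.
\end{align}
From \eqref{slow} we get
\[
M_k-M_{k-1}\sim\frac{bM_k(\log k)^{b-1}}k=\frac b{\delta_k\,k(\log k)^{1+\gamma}}.
\]
In particular, $M_k$ is increasing from some index $k_0$ on. Thus \eqref{weighted} gives $\|x^k-\bar x\|=o(1/M_k)$, which is the first assertion. Interchanging the order of summation, we also get
\[
\sum_{k>k_0}(M_k-M_{k-1})\|x^k-\bar x\|\le\sum_{j>k_0}M_j\|x^{j+1}-x^j\|<\infty.
\]
For large $k\notin J$, the $k$th term on the left is at least $b/(2k\log k)$. This proves \eqref{Jlarge}. Letting $\gamma$ decrease to $1-b$ along a sequence proves (ii).

By \eqref{gauss} and $2\gamma<1$, the conditional density of $y^{k,1}$ is at least $k^{-o(1)}$ on $\B(\bar x,\delta_k)$ when $k\in J$. So for every Borel set $S$,
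\begin{align}\label{see}
\PP_k(y^{k,1}\in S)\ge k^{-o(1)}\,|S\cap\B(\bar x,\delta_k)|\quad\text{for }k\in J,
\end{align}
where the factor $k^{-o(1)}$ does not depend on $S$.

\begin{Claim}
The point $\bar x$ is a local minimizer with $f(\bar x)=c$, and the set $\{f=c\}$ is null near $\bar x$.
\end{Claim}
\noindent Let $G:=\inte\{f\le c\}$, and suppose that $\bar x\in\cl G$. Lemma~\ref{lem:cusp} and \eqref{see} give $\PP_k(f(x^{k+1})\le c)\ge1/k$ for large $k\in J$. By \eqref{Jlarge}, the sum of these probabilities diverges. Lemma~\ref{lem:prob}(i) then contradicts $t_k>0$.

Hence $\bar x\notin\cl G$. Near $\bar x$, the set $\{f\le c\}$ has empty interior and is therefore null. By (A2) we have $\{f<c\}\subset\cl G$, so $f\ge c$ near $\bar x$. Lower semicontinuity and Claim~1 give $f(\bar x)\le c$. This proves the claim and assertion (i).

\begin{Claim}
Assertion {\rm(iii)} holds.
\end{Claim}
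\noindent By (A2), $\bar x\in\cl\inte\{g<t\}$ for every $t>0$. In view of Claim~3, Theorem~\ref{thm:vol}(iv) applies, and its exponent is $\lambda=\lambda(\bar x)$.

For the upper bound on $t_k$, take a rational $\nu\in(0,1/\lambda)$, and let $A_j:=\{t_{j+1}<j^{-\nu}\}$. Apply Theorem~\ref{thm:vol}(iv) with $r=\delta_j$ and $t=j^{-\nu}$. Together with \eqref{see}, it gives $\sigma>0$ such that
\[
\PP_j(A_j)\ge j^{-\nu\lambda-o(1)}\ge j^{2\sigma-1}\quad\text{for large }j\in J.
\]
Let $\varepsilon\in(0,1/2)$. By \eqref{Jlarge}, the sum of $1/(j\log j)$ over $j\in J\cap[k^{1-\varepsilon},k)$ tends to $-\log(1-\varepsilon)>\varepsilon$. Thus $\sum_{k^{1-\varepsilon}\le j<k}\PP_j(A_j)\ge\varepsilon k^\sigma$ for large $k$. By Lemma~\ref{lem:prob}(ii), one of these events occurs, and so $t_k\le k^{-\nu(1-\varepsilon)}$. Hence $\limsup\log t_k/\log k\le-1/\lambda$.

For the lower bound, take rationals $s\in(0,\lambda)$ and $\nu>1/s$. There is an open ball $B\ni\bar x$, with rational center and radius, on which $g^{-s}\one_{\{0<g<\eta\}}$ is integrable. For each fixed ball with this integrability property, Markov's inequality and \eqref{gauss} give, for large $j$,
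\[
\PP\big(y^{j,i}\in B,\ 0<g(y^{j,i})<j^{-\nu}\big)\le C\delta_j^{-n}j^{-\nu s}.
\]
This is summable in $j$. So almost surely, for each of the countably many choices of $(B,s,\nu)$, only finitely many of these events occur. For large $k$, the iterate $x^k$ lies in $B$ and is a trial point from an iteration $j<k$, where $j\to\infty$ as $k\to\infty$. Thus $t_k\ge j^{-\nu}\ge k^{-\nu}$. Hence $\liminf\log t_k/\log k\ge-1/\lambda$.
\end{proof}

\begin{Remark}
Suppose that near $\bar x$ the function $f$ is smooth, its minimizers form a manifold of dimension $d<n$, and its Hessian is positive definite in the normal directions. Then $\lambda(\bar x)=(n-d)/2$, and the error in the values is $k^{-2/(n-d)+o(1)}$. Thus the rate improves as the solution set grows, but it is slow in high codimension. We make no claim of efficiency. Already for quadratics over polytopes, finding a point near a local minimizer is NP-hard \cite{az}.
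\end{Remark}

\section{Local Convergence to Nonisolated Local Minimizers}\label{sec:6}

The next result is a nonsmooth constrained counterpart of \cite[Theorem~6.1]{kmt}.

\begin{Theorem}\label{thm:local}
Assume {\rm(A1)}, fix $m$ and $\kappa$, and let $\bar x\in\dom f$ be a local minimizer. For all $r,\varepsilon>0$, there is $\xi>0$ such that the conditions
\[
\|x^1-\bar x\|<\xi,\qquad f(x^1)<f(\bar x)+\xi,\qquad\sum_{k=1}^\infty\delta_k/k<\xi
\]
imply the following for Algorithm~{\rm\ref{alg}}.

{\bf(i)} With probability at least $1-\varepsilon$, the sequence $\{x^k\}$ stays in $\B(\bar x,r)$ and has length less than $r$.

{\bf(ii)} Suppose also that {\rm(A2)} holds and that the radii have the form \eqref{slow}. Then, almost surely on the event in {\rm(i)}, the limit is a local minimizer $\tilde x$ with $f(\tilde x)=f(\bar x)$, and the rates of Theorem~{\rm\ref{thm:min}} hold at $\tilde x$.
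\end{Theorem}
\begin{proof}
Put $c:=f(\bar x)$. We may decrease $r$, and hence the event in (i), so that $f\ge c$ on $\B(\bar x,2r)$. Use the notation of Section~\ref{sec:4} with $R:=\norm{\bar x}+2r+1$, and let $\xi<\min\{\eta,r/2\}$.

(i) If $f(x^1)=c$, then $T_1=1$ and $\Lambda_1=0$. Otherwise $x^1\in D$, and \eqref{U} gives $\delta_1U_1\le2K\delta_1+2KF(x^1)$. In both cases, using \eqref{lengthbound} in the second, we have
\[
\E\Lambda_1\le2K\xi^\theta+5K\xi.
\]
So for small $\xi$, we have $\Lambda_1<r/2$ with probability at least $1-\varepsilon/2$.

Next, $\delta_k\log(k+1)\le\sum_{j\le k}\delta_j/j<\xi$. By \eqref{gauss}, the probability that $\|y^{k,i}-x^k\|\ge r$ for some $k$ and $i$ is at most
\[
C\sum_{k=1}^\infty\exp\Big(-\frac{r^2\log^2(k+1)}{C\xi^2}\Big),
\]
which is less than $\varepsilon/2$ for small $\xi$.

Suppose that $\Lambda_1<r/2$ and that all trial steps are shorter than $r$. Then $x^k\in\B(\bar x,r)$ for all $k\le T_1$. If $T_1$ is finite, the exit from $D$ can only be caused by $f(x^{T_1})=c$. All later trial points lie in $\B(\bar x,2r)$, where $f\ge c$, so the sequence is constant from then on. In either case, the total length equals $\Lambda_1$.

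(ii) Any function on $\R^n$ has only countably many local minimum values, since each is its minimum over a ball with rational center and radius. The local minimum values in $[c,c+1]$ that $f$ takes on $\cl\B(\bar x,r)$ form a definable set, which is therefore finite. Choose $\xi$ so small that none of them lies in $(c,c+\xi)$. By Theorem~\ref{thm:min}, the limit $\tilde x$ is a local minimizer with $c\le f(\tilde x)\le f(x^1)<c+\xi$. Hence $f(\tilde x)=c$.
\end{proof}

As the proof shows, the event in (ii) is understood for $r$ so small that $f\ge f(\bar x)$ on $\B(\bar x,2r)$. For the radii \eqref{slow}, the third condition of the theorem simply says that $\delta_1$ is small.

\section{Counterexamples}\label{sec:7}

The first example shows that the condition on the radii in Theorem~\ref{thm:length} is necessary.

\begin{Example}\label{ex:sharp}
Let $f(x):=x_2^2$ on $[-1,1]^2$ and $f:=+\infty$ elsewhere. Take any nonincreasing radii in $(0,1]$ with $\sum\delta_k/k=\infty$, and any $x^1\in\dom f$ with $x_2^1\ne0$. We prove two assertions.
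\begin{itemize}
\item[(a)] The basic method almost surely has infinite length.
\item[(b)] If $\delta_k\to0$, there is a choice of means in $\{\pm e_1\}$ for which the iterates almost surely do not converge.
\end{itemize}

Let $m=1$, and let $u^k$ have identity covariance and mean $\sigma_ke_1$, where $\sigma_k$ is $\mathcal F_k$-measurable. The trial point $y^k$ is accepted exactly when $|y_2^k|<|x_2^k|$ and $|y_1^k|\le1$. These two events are conditionally independent. The first has conditional probability
\[
q_k\ge C^{-1}\min\{1,|x_2^k|/\delta_k\}.
\]
Let $0<a<|x_2^1|$. For $j<k$, we have $\delta_j\ge\delta_k$, and so $\PP(|y_2^j|<a\delta_k/k)\le a/k$. A union bound shows that $q_k\ge a/(Ck)$ with probability at least $1-a$.

Suppose that the event $E:=\{\sum\delta_kq_k\le M\}$ has positive probability for some $M$. Taking $a\le\PP(E)/2$, we get
\[
M\ge\sum_k\delta_k\,\E[q_k\one_E]\ge\frac{a^2}C\sum_k\frac{\delta_k}k=\infty,
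\]
which is absurd. Hence $\sum\delta_kq_k=\infty$ almost surely.

For (a), take $\sigma_k=0$. Then $\E_k|x_1^{k+1}-x_1^k|\ge\delta_kq_k/C$, and Lemma~\ref{lem:prob}(i) applies.

For (b), let $\sigma_0:=1$. Put $\sigma_k:=-\sigma_{k-1}$ if $\sigma_{k-1}x_1^k\ge1/2$, and $\sigma_k:=\sigma_{k-1}$ otherwise. Then $\sigma_kx_1^k<1/2$ for all $k$. Let $X_k:=\sigma_k(x_1^{k+1}-x_1^k)$, and let $Z$ be normal with mean $1$ and variance $1$. For large $k$,
\[
\E_kX_k\ge\delta_kq_k\,\E\big[Z\one_{\{Z\le1/(2\delta_k)\}}\big]\ge\delta_kq_k/2,\qquad\E_kX_k^2\le2\delta_kq_k.
\]
The strong law for martingales gives $\sum X_k=+\infty$ almost surely. Since $|x_1^k|\le1$, the sign $\sigma_k$ must change infinitely often. So $x_1^k$ visits both $[1/2,1]$ and $[-1,-1/2]$ infinitely often.
\end{Example}

On the other side, radii that decay like a power of $k$ cannot replace \eqref{slow} in Theorem~\ref{thm:min}.

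\begin{Example}
Suppose that $\sum\delta_k^{N-1}<\infty$ for some integer $N\ge2$. Start the basic method at the origin for the coercive polynomial $f(x):=x_2^2-x_1^{2N}+x_1^{2N+2}$. While the iterate is at the origin, the $k$th trial is accepted with probability less than $1$ and at most
\[
\PP\big(|u_2|<\delta_k^{N-1}|u_1|^N\big)\le C\delta_k^{N-1}.
\]
So with positive probability the method never leaves the origin, which is not a local minimizer.
\end{Example}

The last example gives a negative answer, for classical coordinate search, to the question about nonisolated minimizers raised in \cite{kmt}. Nonconvergent pattern searches were constructed by Audet \cite{audet}. Here the objective is a polynomial with a global KL inequality of exponent $1/2$, and convergence fails for almost every starting point and every polling order.

\begin{Example}
Coordinate search with mesh size $\alpha$ moves from $x$ to one of the points $x\pm\alpha e_i$ with a smaller value, if there is one. Otherwise it halves $\alpha$. Apply it on $\R^3$, with any initial mesh size $\alpha_0>0$, to
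\[
f(x):=s+(sx_1-x_2x_3)^2,\qquad\text{where }s:=x_2^2+x_3^2.
\]
The minimizers form the $x_1$-axis. By homogeneity in $(x_2,x_3)$, we have $x_2\partial_2f+x_3\partial_3f\ge2f\ge2\sqrt{sf}$. Hence
\begin{align}\label{PL}
\norm{\nabla f}\ge2\sqrt f\quad\text{on }\R^3.
\end{align}
We show that, for almost every $x^1$, each point of $[-1/2,1/2]\times\{(0,0)\}$ is an accumulation point of the iterates.

A move along $e_1$ is accepted only if $s>0$ and it brings $x_1$ closer to $\chi(x):=x_2x_3/s\in[-1/2,1/2]$. Also $s\le f(x^1)$ along the run. So the iterates are bounded. The stage with mesh size $\alpha_j:=2^{-j}\alpha_0$ therefore ends after finitely many moves, at a point $p^j\in x^1+\alpha_j\mathbb Z^3$ that no mesh neighbor improves.

At such a point, $\|\nabla f(p^j)\|=\mathcal O(\alpha_j)$, and so $s(p^j)=\mathcal O(\alpha_j^2)$ by \eqref{PL}. Thus the second term of $f$ is $\mathcal O(\alpha_j^4)$ at $p^j$ and at its neighbors. Comparing values with the neighbors gives
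\begin{align}\label{stall}
|p_2^j|,\,|p_3^j|\le\alpha_j/2+\mathcal O(\alpha_j^3),\qquad|p_1^j-\chi(p^j)|\le\alpha_j/2\;\text{ if }s(p^j)>0.
\end{align}
Modulo $\mathbb Z^2$, the vector $(p_2^j,p_3^j)/\alpha_j$ equals $2^j(x_2^1,x_3^1)/\alpha_0$. The doubling map of the torus is ergodic, so this sequence is dense in the torus for almost every $x^1$. Let $w\in(-1/4,1/4)^2$ be nonzero. By the first bound in \eqref{stall}, $(p_2^j,p_3^j)/\alpha_j\to w$ along a subsequence. By the second, $p^j\to(w_1w_2/\norm w^2,0,0)$ along that subsequence. As $w$ varies, these limits fill the segment.
\end{Example}

\section{Concluding Remarks}\label{sec:8}

Gaussian random search with simple decrease has trajectories of finite length on all lower semicontinuous subanalytic problems with bounded sublevel sets exactly when its nonincreasing radii satisfy $\sum\delta_k/k<\infty$. This leaves room for radii that decay slowly enough to detect every subanalytic cusp of descent. Under (A2), one schedule therefore gives both global and local convergence of the whole sequence to local minimizers, using only comparisons of function values.

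Several questions are not settled here. For the basic method, Example~\ref{ex:sharp} shows that the condition on the radii is necessary for finite length, but convergence with infinite length might hold under the weaker condition $\sum\delta_k^2/k<\infty$. Our volume estimates rely on resolution of singularities, and we do not know whether the theorems extend to all o-minimal structures. Equality constraints and noisy comparisons are not covered. It would also be useful to interleave the random trials with full finite difference steps, so as to retain the faster rates of \cite{kmt} on smooth problems.

\end{document}
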